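# Random Sampling Does Not Help First-Order Inquiry: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the theorem of Osherson, Weinstein, de Jongh and Martin on probabilistic inquiry in the models of a first-order theory. We first recall what the theorem says and how it was proved, and then explain what is different here.

### 1.1 Luck and reliability

A scientist knows that her world is a countably infinite model of a theory $T$. She examines its elements one at a time, and wants her conjectures to settle on a true sentence from a set $X$. We might insist that she succeed whatever the order of the elements. Or we might draw them at random, and ask only that she have some chance of succeeding and no chance of settling on a falsehood.

The second demand looks much weaker. Yet [Osherson *et al.*, 1994] show that the two can be met for exactly the same $T$ and $X$. When $X$ is $\Sigma^0_2$, moreover, one machine with oracle $T$ meets the first demand whenever any scientist, computable or not, meets the second.

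### 1.2 Earlier work

The universal machine for inquiry without chance goes back to [Osherson *et al.*, 1991].[^1] The only proof of the probabilistic theorem known to us is that of [Osherson *et al.*, 1994, Secs. 12.7–12.8]. It has three parts.

First, Kolmogorov's zero-one law raises positive probability to probability one. Second, success on one distribution is transferred to all its rearrangements. Third, if a certain syntactic condition fails, a rearrangement that defeats the scientist is built in stages. The third part is the laborious one. Each stage carries a finite piece of a distribution from an auxiliary model back to a fixed one, meets a shrinking error bound, and keeps the remaining probability masses assignable.

### 1.3 Scope of the note

Our proof amplifies no probabilities and constructs no distribution. It rests on one observation. If the chance that a scientist says $\theta$ from time $k$ onward is below $1/k$, then a finite part of the structure already guarantees this. The ordinary locking argument can therefore be applied to these inequalities instead of to the scientist's conjectures. The only measure theory needed is countable additivity, so the theorem comes out for arbitrary sampling processes, independent or not.

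The other ingredients are borrowed. Locking sequences are due to [Blum & Blum, 1975]. In the form used here they amount to Baire category on the permutation group, as in [Vaught, 1974]. The use of permutations, and the passage from a locking sequence to an $\exists\forall$ sentence, come from [Osherson *et al.*, 1994, Secs. 12.5, 12.7]. The machine uses the enumeration technique of [Gold, 1965, Putnam, 1965, Gold, 1967]. The observation itself is a standard kind of semicontinuity.[^2] Our contribution is to see that it makes the three-part argument unnecessary.

Section 2 fixes definitions and Section 3 states the theorem. Section 4 adds two results on classes that need not be elementary. All proofs are in the appendix, where the theorem occupies Sections 6.1–6.3. From logic we assume only the completeness, compactness and downward Löwenheim–Skolem theorems.

## 2 Basic concepts

The framework is that of [Osherson *et al.*, 1994], with lighter notation.

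### 2.1 Language, structures, diagrams

The language has identity, finitely many relation symbols and constants, and variables $v_0,v_1,\ldots$. A *structure* always has domain $N=\{0,1,\ldots\}$, and $mod(T)$ is the class of structures satisfying $T$. Logical consequence has its usual meaning, which takes account of models of every size. An $\exists\forall$ sentence has the form $\exists\bar x\,\forall\bar y\,\chi$, where $\chi$ is quantifier-free and either block may be empty.

For a structure $\mathcal S$ and a finite sequence $a=(a_0,\ldots,a_{n-1})$ of numbers, the *diagram* $[\mathcal S,a]$ is the finite set of atomic and negated atomic formulas in $v_0,\ldots,v_{n-1}$ that hold in $\mathcal S$ when each $v_i$ denotes $a_i$. We abbreviate $[\mathcal S,(0,\ldots,m-1)]$ to $\mathcal S|m$. Observe that $\mathcal S|m$ determines $[\mathcal S,a]$ whenever the entries of $a$ are below $m$.

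### 2.2 Environments and scientists

A *listing* is an infinite sequence $d$ with range $N$, and $d[n]$ is its initial segment of length $n$. The *environment* for $\mathcal S$ and $d$ is the sequence of diagrams $[\mathcal S,d[n]]$, $n\in N$. A *scientist* is a function $\Psi$, possibly partial, from diagrams to sentences.[^3] An undefined value counts as different from every sentence.

We say that $\Psi$ *converges to* $\theta$ on $(\mathcal S,d)$ just in case $\Psi([\mathcal S,d[n]])=\theta$ for all large $n$. If this $\theta$ belongs to $X$ and is true in $\mathcal S$, then $\Psi$ *$X$-solves* $(\mathcal S,d)$. If it is false in $\mathcal S$, then $\Psi$ *is misleading* on $(\mathcal S,d)$.

### 2.3 Success criteria

A *sampling law* is any Borel probability measure on the listings. A distribution $P$ on $N$ is *positive* if every number has positive mass. Independent draws from such a $P$ almost surely form a listing, so they define a sampling law, also denoted $P$. The sets measured in the next definition are countable unions of closed sets of listings, hence Borel.

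**(1) DEFINITION:** Let $X$ be a set of sentences, $\mathcal K$ a class of structures, $\mu$ a sampling law, and $\Psi$ a scientist.

(a) $\Psi$ $X$-solves $\mathcal K$ *absolutely* just in case it $X$-solves $(\mathcal S,d)$ for every $\mathcal S\in\mathcal K$ and every listing $d$.

(b) $\Psi$ $X$-solves $\mathcal K$ *on $\mu$ with probability one* just in case, for every $\mathcal S\in\mathcal K$, it $X$-solves $(\mathcal S,d)$ for $\mu$-almost all $d$.

(c) $\Psi$ $X$-solves $\mathcal K$ *on $\mu$ with positive probability* just in case, for every $\mathcal S\in\mathcal K$,

$$\mu\{d\mid \Psi\ X\text{-solves }(\mathcal S,d)\}>0\quad\text{and}\quad\mu\{d\mid\Psi\text{ is misleading on }(\mathcal S,d)\}=0.$$

In each case $\mathcal K$ is called *$X$-solvable* in the corresponding sense.

Clause (c) does not require a lower bound on the chance of success common to all of $\mathcal K$.

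## 3 Elementary classes: The principal theorem

The syntactic condition mentioned in Section 1.2 is the following.

**(2) DEFINITION:** [Osherson *et al.*, 1994] $X$ is *confirmable* in $T$ just in case every $\mathcal S\in mod(T)$ satisfies an $\exists\forall$ sentence $\varphi$ such that $T\cup\{\varphi\}\models\theta$ for some $\theta\in X$.

**(3) PROPOSITION:** For all sets $X,T$ of sentences and every sampling law $\mu$, these conditions are equivalent.

(a) $mod(T)$ is absolutely $X$-solvable.

(b) $mod(T)$ is $X$-solvable on $\mu$ with probability one.

(c) $mod(T)$ is $X$-solvable on $\mu$ with positive probability.

(d) $X$ is confirmable in $T$.

Furthermore, for each $\Sigma^0_2$ set $X$ there is an oracle machine $M$ such that $M^T$ absolutely $X$-solves $mod(T)$ for every $T$ that meets these conditions.

Taking $\mu$ to be a positive distribution gives Corollary 50 of [Osherson *et al.*, 1994], and with it their Propositions 33 and 44. The implications from (a) to (b) and from (b) to (c) hold by definition, since no scientist both solves an environment and is misleading on it. Two lemmas supply the rest.

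**(4) LEMMA:** If $mod(T)$ is $X$-solvable with positive probability on some sampling law, then $X$ is confirmable in $T$.

**(5) LEMMA:** If $X$ is confirmable in $T$, then some scientist absolutely $X$-solves $mod(T)$. For $\Sigma^0_2$ sets $X$, this scientist can be taken to be $M^T$, where the oracle machine $M$ depends on $X$ alone.

The difficulty of the theorem lies in Lemma (4), and that is where our proof departs from the earlier one. Lemma (5) is routine, and [Osherson *et al.*, 1994] refer elsewhere for it. We include the argument so that the proof is complete.

## 4 Other classes of structures

The earlier proof passes through a zero-one principle for arbitrary classes. We do not need it for Proposition (3), but it too can be proved more simply. The original argument runs the scientist on all tails of the sample. Running her on disjoint subsequences makes the runs independent, so Kolmogorov's law is not required.

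**(6) PROPOSITION:** [Osherson *et al.*, 1994, Prop. 49] Let $\mathcal K$ be any class of structures and $\mathbf P_0$ any set of positive distributions. Some scientist $X$-solves $\mathcal K$ with positive probability on every $P\in\mathbf P_0$ if and only if some scientist $X$-solves $\mathcal K$ with probability one on every $P\in\mathbf P_0$.

The observation behind Lemma (4) also shows which feature of $mod(T)$ makes chance useless.

**(7) PROPOSITION:** Suppose that $\mathcal K$ is closed under isomorphism and is $X$-solvable with positive probability on some sampling law. Then $\mathcal K$ is absolutely $X$-solvable.

The closure hypothesis cannot be dropped; see [Osherson *et al.*, 1994, Examples 30, 41].

## 5 Concluding remarks

Independent sampling is listed in [Osherson *et al.*, 1994, Sec. 10] among the unrealistic features of the paradigm. Proposition (3) shows that their theorem does not depend on it. Draws may be correlated in any way, and $\mu$ may even be concentrated on a single listing. What the proof does use is that the same law serves for every structure. The law sees only the names of the elements, and Nature remains free to decide which element bears which name.

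## 6 Appendix: Proofs

### 6.1 Tests

Suppose that $\Psi$ $X$-solves a class $\mathcal K$ on $\mu$ with positive probability.

**(8) DEFINITION:** A *test* is a pair $(\theta,k)$ with $\theta\in X$ and $k\ge1$ an integer. For any structure $\mathcal U$, let

$$C(\mathcal U,\theta,k)=\{d\mid\Psi([\mathcal U,d[n]])=\theta\text{ for all }n\ge k\}.$$

$\mathcal U$ *passes* the test if $\mu(C(\mathcal U,\theta,k))\ge 1/k$, and *fails* it otherwise. The diagram $\mathcal U|m$ *refutes* the test just in case every structure $\mathcal V$ with $\mathcal V|m=\mathcal U|m$ fails it.

**(9) FACT:**

(a) Every $\mathcal U\in\mathcal K$ passes some test.

(b) If $\mathcal U\in\mathcal K$ passes $(\theta,k)$, then $\mathcal U\models\theta$.

(c) If $\mathcal U$ fails a test, then $\mathcal U|m$ refutes it for all large $m$.

*Proof:* (a) The countably many sets $C(\mathcal U,\theta,k)$ cover the listings on which $\Psi$ succeeds, so one of them has positive measure. Increasing $k$ does not shrink this set, while $1/k$ tends to $0$.

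(b) Otherwise $\Psi$ is misleading throughout $C(\mathcal U,\theta,k)$, which has positive measure.

(c) Suppose that $\mathcal U$ fails $(\theta,k)$. Let $F_m$ be the open set of listings $d$ such that, for some $n\ge k$, the entries of $d[n]$ are below $m$ and $\Psi([\mathcal U,d[n]])\ne\theta$. The sets $F_m$ increase to the complement of $C(\mathcal U,\theta,k)$. Hence $\mu(F_m)>1-1/k$ for all large $m$. If $\mathcal V|m=\mathcal U|m$ for such an $m$, then $C(\mathcal V,\theta,k)$ is disjoint from $F_m$, so $\mathcal V$ fails the test. ■

### 6.2 Proof of Lemma (4)

Apply Section 6.1 to $\mathcal K=mod(T)$, and fix $\mathcal S\in mod(T)$. For a permutation $g$ of $N$, let $\mathcal S_g$ be the structure that $g$ maps isomorphically onto $\mathcal S$. Then $\mathcal S_g\in mod(T)$, and $\mathcal S_g|m=[\mathcal S,g[m]]$ for every $m$.

**(10) FACT:** There are a test $(\theta,k)$ and an injective finite sequence $a$ such that, for every injective finite $b$ extending $a$, the diagram $[\mathcal S,b]$ does not refute $(\theta,k)$.

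*Proof:* Suppose not, and enumerate the tests. Starting from the empty sequence, at stage $i$ extend the current sequence to an injective $b$ such that $[\mathcal S,b]$ refutes the $i$th test, and then append the least unused number. The stages build a permutation $g$ such that $\mathcal S_g$ fails every test. This contradicts (9)a. ■

Fix such $\theta$, $k$ and $a$, and let $\ell$ be the length of $a$. Let $\Pi$ be the set of universal formulas, with free variables among $v_0,\ldots,v_{\ell-1}$, that are true of $a$ in $\mathcal S$.

**(11) FACT:** $\theta$ holds in every infinite model of $T$ in which some tuple satisfies $\Pi$.

*Proof:* By the Löwenheim–Skolem theorem we need only consider a countably infinite model $\mathcal U$. The tuple has distinct entries, since $\Pi$ contains $v_i\ne v_j$ for $i<j<\ell$. So after renaming elements we may suppose that $\mathcal U\in mod(T)$ and that the tuple is $(0,\ldots,\ell-1)$.

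Let $m>\ell$. The universal formula

$$\forall v_\ell\ldots\forall v_{m-1}\ \neg\bigwedge(\mathcal U|m)$$

is false of this tuple in $\mathcal U$. It therefore lies outside $\Pi$, and so is false of $a$ in $\mathcal S$. In other words, $\mathcal U|m=[\mathcal S,b]$ for some $b$ extending $a$. The inequalities in $\mathcal U|m$ make $b$ injective. By (10), $\mathcal U|m$ does not refute $(\theta,k)$.

Since $m>\ell$ was arbitrary, $\mathcal U$ passes $(\theta,k)$ by (9)c. Hence $\mathcal U\models\theta$ by (9)b. ■

Let $\lambda_r$ be the existential sentence saying that there are at least $r$ elements. Fact (11) says that $T\cup\Pi\cup\{\lambda_r\mid r\ge2\}\models\theta$. By compactness, $T\cup\{\pi\wedge\lambda_r\}\models\theta$ for some $r$ and some finite conjunction $\pi$ of members of $\Pi$. Since $T$ and $\theta$ have no free variables, $\theta$ follows from $T$ together with

$$\exists v_0\ldots\exists v_{\ell-1}\,(\pi\wedge\lambda_r).$$

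This sentence is true in $\mathcal S$ and logically equivalent to an $\exists\forall$ sentence. Thus $X$ is confirmable in $T$. ■

### 6.3 Proof of Lemma (5)

Suppose we have a list $c_0,c_1,\ldots$ of *candidates*, each labelled by a sentence, and a rule saying which candidates each diagram *rejects*. On input $[\mathcal S,d[n]]$, the *enumerating scientist* finds the first $c_i$ with $i\le n$ that is rejected by none of $[\mathcal S,d[0]],\ldots,[\mathcal S,d[n]]$, and announces its label. If there is none, she announces a fixed sentence. A candidate *survives* an environment if no diagram in it rejects the candidate.

**(12) FACT:** If some candidate survives, the enumerating scientist converges to the label of the first survivor.

*Proof:* The finitely many earlier candidates have all been rejected by some time. ■

Choose a relation $R$ such that $\theta\in X$ iff $\exists s\,\forall n\,R(\theta,s,n)$. When $X$ is $\Sigma^0_2$, take $R$ recursive. Otherwise let $R(\theta,s,n)$ just mean $\theta\in X$.

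The candidates are the tuples $(\theta,s,F,\varphi,\bar\imath)$, with label $\theta$, in which:

- $\theta$ is a sentence, $s\in N$, and $F$ is a finite set of sentences;
- $\varphi=\exists\bar x\,\forall\bar y\,\chi(\bar x,\bar y)$ is an $\exists\forall$ sentence with $F\cup\{\varphi\}\models\theta$;
- $\bar\imath$ is a tuple of numbers of the same length as $\bar x$.

By the completeness theorem they can be listed effectively, without reference to $T$. Write $v_{\bar\imath}$ and $d_{\bar\imath}$ for the tuples of variables and of entries of $d$ indexed by $\bar\imath$. The diagram $[\mathcal S,d[n]]$ rejects the candidate in any of three cases:

- $F\not\subseteq T$;
- $R(\theta,s,n)$ fails;
- for some $\bar\jmath$, the entries of $\bar\imath$ and $\bar\jmath$ are below $n$ and the diagram makes $\chi(v_{\bar\imath},v_{\bar\jmath})$ false.

For recursive $R$ these conditions are decidable uniformly in the oracle $T$. The enumerating scientist is then $M^T$ for a machine $M$ that depends only on $X$.

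Now let $\mathcal S\in mod(T)$ and let $d$ be a listing. Because $d$ is onto $N$, a candidate survives exactly when

$$F\subseteq T,\qquad\forall n\,R(\theta,s,n),\qquad\mathcal S\models\forall\bar y\,\chi(d_{\bar\imath},\bar y).$$

So the label of every survivor belongs to $X$ and is true in $\mathcal S$.

If $X$ is confirmable in $T$, there is a survivor. Definition (2) provides $\theta$ and $\varphi$, compactness provides $F$, and the membership of $\theta$ in $X$ provides $s$. For $\bar\imath$ take positions in $d$ of witnesses for $\varphi$. By (12), the enumerating scientist $X$-solves $(\mathcal S,d)$. ■

This completes the proof of Proposition (3).

### 6.4 Proof of Proposition (6)

Success with probability one implies success with positive probability. For the converse, let $\Psi$ $X$-solve $\mathcal K$ with positive probability on every $P\in\mathbf P_0$.

Fix an injection $\langle\cdot,\cdot\rangle:N\times N\to N$, and extract from $d$ the sequences $d^j$ given by $d^j_i=d_{\langle j,i\rangle}$. Each diagram $[\mathcal S,d^j[n]]$ can be read off from $[\mathcal S,d[m]]$ once $m$ exceeds $\langle j,i\rangle$ for all $i<n$.

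Take as candidates the triples $(\theta,k,j)$ with $\theta\in X$ and $k,j\in N$, labelled by $\theta$. Reject such a triple when the data reveal an $n\ge k$ with $\Psi([\mathcal S,d^j[n]])\ne\theta$. The resulting enumerating scientist does not depend on $P$.

Let $\mathcal S\in\mathcal K$ and $P\in\mathbf P_0$, and let $r>0$ be the chance that $\Psi$ $X$-solves $(\mathcal S,d)$. The sequences $d^j$ are independent, and each is distributed like $d$. If $\Psi$ succeeds on any of them, some candidate survives. So the chance of no survivor is at most $(1-r)^J$ for every $J$, and hence is $0$.

A candidate with a false label survives with probability $0$, since $\Psi$ is almost never misleading on $d^j$. There are only countably many candidates. Thus, almost surely, there are survivors and all of them have true labels. Now apply (12). ■

### 6.5 Proof of Proposition (7)

Apply Section 6.1 to $\mathcal K$, and take the tests $(\theta,k)$ as candidates, with label $\theta$. Given $\mathcal S\in\mathcal K$ and a listing $d$, delete the repetitions from $d$ to obtain a permutation $g$. Define $\mathcal S_g$ as in Section 6.2. By the closure hypothesis, $\mathcal S_g\in\mathcal K$.

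Since diagrams record identities, $[\mathcal S,d[n]]$ determines $\mathcal S_g|m$, where $m$ is the number of distinct entries in $d[n]$. Let it reject the tests that $\mathcal S_g|m$ refutes. By (8) and (9)c, the survivors are exactly the tests that $\mathcal S_g$ passes. By (9)a there is one, and by (9)b all of them have labels true in $\mathcal S_g$, hence in $\mathcal S$. Fact (12) finishes the proof. ■

[^1]: For later syntactic characterizations of learning from arbitrary listings, see [Martin & Osherson, 1998] and [Bazhenov *et al.*, 2020]. The comparison of random with arbitrary data in language identification is studied in [Angluin, 1988].

[^2]: Related ideas appear in the deterministic simulation of probabilistic learners in [Pitt, 1989], and in the description of statistical problems solvable in the limit by countable unions of closed sets in [Dembo & Peres, 1994, Genin & Kelly, 2017].

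[^3]: In [Osherson *et al.*, 1994] the scientist receives all the diagrams seen so far. The latest one effectively determines the others, so the two conventions are equivalent.
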